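# On the Price of Consensus in Decentralized Stochastic Bilevel Optimization with Identically Distributed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Gu and Thai showed that $K$ participants with identically distributed data can solve a nonconvex–strongly-convex bilevel problem to accuracy $\epsilon$ in $O(1/(K\epsilon^{3/2}(1-\lambda)^2))$ rounds, where $1-\lambda$ is the spectral gap. We determine how far this rate can be improved by algorithms whose mean-square consensus error averages at most $\epsilon$. For $K\le1/\epsilon$, the optimal number of rounds is $\Theta(1/(K\epsilon^{3/2})+K^{1/2}/\epsilon)$ on a ring and $\Theta(1/(K\epsilon^{3/2})+K^{1/8}/\epsilon)$ on a two-dimensional torus. Both rates follow from a trade-off between speed and consensus that is tight, up to logarithms, on every vertex-transitive network. The lower bound allows arbitrary update rules, unbounded messages and shared randomness. The matching algorithm communicates only vectors.

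## 1 Introduction

Bilevel optimization underlies hyperparameter tuning and meta-learning, whose data are often spread over a network. Gao et al. (2023) studied the case in which all $K$ participants sample from the same distribution. The problem is then

$$
\min_x F(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y), \tag{1}
$$

where $f=\mathbb E f(\cdot;\xi)$ and $g=\mathbb E g(\cdot;\xi)$. Their algorithms MDBO and VRDBO reach $\mathbb E\|\nabla F\|^2\le\epsilon$ at the network average in $O(1/(\epsilon^2(1-\lambda)^2))$ and $O(1/(K\epsilon^{3/2}(1-\lambda)^2))$ rounds, respectively. On a ring, the topology of their experiments, the second bound is $O(K^3/\epsilon^{3/2})$.

It is not obvious that any network factor is needed, since each participant could solve (1) alone. In their analysis the factor comes from controlling the consensus error $\frac1K\sum_k\|x_t^{(k)}-\bar x_t\|^2$. We ask what this control must cost for an arbitrary algorithm. Our contributions are as follows.

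- We prove that keeping the average consensus error below $\delta$ requires $\Omega\big((R^3/(K\delta\epsilon^3))^{1/4}\big)$ rounds, in the parameter range of Corollary 1. Here $R$ is a radius of the network, comparable to the diameter on vertex-transitive graphs.
- We give a matching algorithm. In it, a few participants run ahead while the others remain at a common point.
- For $\delta=\epsilon$, the optimal network term on a ring is $\sqrt K/\epsilon\asymp(1-\lambda)^{-1/4}/\epsilon$. Linear speedup is therefore possible up to $K\asymp\epsilon^{-1/3}$ and no further. On a two-dimensional torus the threshold is $K\asymp\epsilon^{-4/9}$.

## 2 Related Works

Decentralized bilevel algorithms were proposed concurrently by Gao et al. (2023), Chen et al. (2022) and Yang et al. (2022). The bilevel lower bounds of Kwon et al. (2024) and Chen et al. (2025) concern a single machine.

For single-level problems on networks, Lu and De Sa (2021) and Yuan et al. (2022) proved an $\Omega(1/(\epsilon\sqrt{1-\lambda}))$ bound. Variance-reduced methods attain it up to logarithms (Luo et al., 2022), which means $\tilde O(K/\epsilon)$ communication rounds on a ring. These lower bounds place different functions at distant nodes, so they do not apply to (1). Alghunaim et al. (2026) prove spectral lower bounds for one method, gradient tracking.

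The closest work is that of Tyurin and Richtárik (2024). They nearly characterize the time complexity with identically distributed data, using only the workers near a pivot. They impose no consensus requirement. Their lower bound assumes bounded variance alone, so it does not cover the mean-square smooth class of VRDBO. Ahn et al. (2022) bound the distance between independent runs of an optimizer, but only for convex problems.

We borrow several tools. Random rotations with a soft projection are from Carmon et al. (2020). Rare revelation with a smoothed progress indicator is from Arjevani et al. (2023), who also established the $\epsilon^{-3/2}$ sample bound. A scalar lower level carrying the hard function appears in Kwon et al. (2024). Our algorithm combines the three-variable iteration of Arbel and Mairal (2022) and Dagréou et al. (2022) with STORM (Cutkosky and Orabona, 2019) and nested variance reduction (Zhou et al., 2018). Tensor powers and logarithmic cutoffs are classical devices. To our knowledge, the trade-off and the construction that forces disagreement are new.

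## 3 Preliminaries

**Network.** The participants form a connected graph with $K\ge2$ vertices and diameter $D$. Let $R$ be the largest integer such that every ball of radius $2R$ contains at most $K/2$ vertices. Then $R\le D$. On a vertex-transitive graph $R\ge D/4-1$, because balls of radius less than $D/2$ around two vertices at distance $D$ are disjoint and equally large.

**Algorithms.** Participant $k$ holds an iterate $x_t^{(k)}$, with $x_{-1}^{(k)}=x_0^{(k)}=0$. In each round $t=0,\dots,T-1$ it does the following.

1. It draws $B$ fresh samples. For each one, it observes the values and derivatives of $f(\cdot;\xi)$ and $g(\cdot;\xi)$ at $x\in\{x_t^{(k)},x_{t-1}^{(k)}\}$ and any $y$.
2. It exchanges arbitrary messages with its neighbors.
3. It chooses $x_{t+1}^{(k)}$ as any measurable function of its history, the graph and a shared random seed.

MDBO and VRDBO have this form with $B=O(\log(1/\epsilon))$.

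**Notations.** Put $\bar x_t=\frac1K\sum_kx_t^{(k)}$ and

$$
\mathcal E=\sum_{t=0}^T\sum_{k=1}^K\|x_t^{(k)}-\bar x_t\|^2 .
$$

An algorithm is *$\epsilon$-accurate* on a class if $\mathbb E\min_{t\le T}\|\nabla F(\bar x_t)\|^2\le\epsilon$ on every instance, in every dimension. It is *$(\epsilon,\delta)$-accurate* if also $\mathbb E\mathcal E\le KT\delta$. The choice $\delta=\epsilon$ is customary (see Sun et al., 2020). In Gao et al. (2023), the consensus error appears in the potential functions rather than the theorem statements.

We write $T^*(\epsilon,\delta)$ for the least $T$ of an $(\epsilon,\delta)$-accurate algorithm with $B=1$. Positive constants $c,C$ may change from line to line. They are absolute in lower bounds and depend on the class parameters $L,\mu$ in upper bounds.

## 4 Hard Instance and Matching Algorithm

**Towers.** Fix integers $q\ge q_0$ and $m$, where $q_0$ is a large absolute constant. Let $V_0$ have orthonormal basis $e_0,\dots,e_m$, and put $\zeta_\iota=5e_0+e_\iota$ for $1\le\iota\le m$. A *sample span* is the span of a possibly empty set of these vectors.

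Let $V_j$ be the space of symmetric matrices on $V_{j-1}$, with the Frobenius norm, and let $V=\bigoplus_{j=0}^qV_j$. For a subspace $S=S_0\subseteq V_0$, let $S_j\subseteq V_j$ consist of the matrices with range in $S_{j-1}$. Put $\mathcal T(S)=\bigoplus_jS_j$.

On any Euclidean space define $\pi(v)=\phi(\|v\|)v/\|v\|$ and $\pi(0)=0$. Here $\phi$ is a fixed smooth function with $\phi(t)=t$ on $[0,1]$, $0\le\phi'\le1$, and $\phi'=0$ on $[2,\infty)$. Thus $\pi$ is $1$-Lipschitz, $\|\pi\|\le2$, and its second derivative has an absolute bound.

Write a symmetric matrix as $w=w^+-w^-$, with positive semidefinite parts $w^\pm$. Set $r_0=\dots=r_{q-1}=1$ and $r_q=q$. For $u\in V$ define

$$
h(u)=\sum_{j=1}^q\Big[\omega_j(\|u_j^-\|)-\omega_j(\|u_j^+\|)-\big\langle\pi(u_j),\pi(u_{j-1})\pi(u_{j-1})^\top\big\rangle\Big],
$$

$$
\omega_j(t)=1000\int_0^t\min\{s,1,(r_j+1-s)_+\}\,ds .
$$

Lemmas 1 and 8 provide modifications $\tilde h$ of $h$ and $\nu$ of $\|\cdot\|^2:V_q\to\mathbb R$. They change values and gradients by at most $0.1$, and increase the Lipschitz constants of the gradients by at most $0.1$. Moreover, there is $\tau\in(0,1]$ such that, if $S$ is a sample span and $P$ is the orthogonal projection onto $\mathcal T(S)$,

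$$
\tilde h(u)=\tilde h(Pu),\qquad \nu(u_q)=\nu((Pu)_q)\qquad\text{whenever }\|u-Pu\|<\tau. \tag{2}
$$

**A chain of towers.** Fix $M\ge1$ and $d>\dim V$. Put $N=Mq$ and $p=\min\{q,M\}^{-2}$. The variable $x$ has blocks $x_{i,j}\in\mathbb R^d$ for $1\le i\le M$ and $0\le j\le q$. Draw independent uniformly random linear isometries $U_{i,j}:V_j\to\mathbb R^d$, and set

$$
u_{i,j}(x)=3q\,U_{i,j}^\top\pi\big(x_{i,j}/(3q)\big),\qquad u_i=(u_{i,0},\dots,u_{i,q}).
$$

Fix a smooth $\psi$ with $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$ and $0\le\psi'\le2$. Define the gates $\gamma_0=1$ and

$$
n_i=\frac{\nu(u_{i,q})}{q^2},\qquad \gamma_i=\psi(3n_i),\qquad \chi_i=1-\psi\Big(3\sum_{l\ge i}\psi(6n_l)^2\Big).
$$

Then $\gamma_i=1$ when $\|u_{i,q}\|\ge q$, and $\|u_{i,q}\|\ge q/2$ on the closed support of $\gamma_i$.

A sample is $\xi=(\zeta,\beta)$, where $\zeta$ is uniform on $\{\zeta_1,\dots,\zeta_m\}$ and $\beta\sim\mathrm{Bernoulli}(p)$ is independent of it. Let

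$$
H(x)=\sum_i\tilde h(u_i)+\sum_{i,j}(\|x_{i,j}\|-2q)_+^2,\qquad G(x;\xi)=\sum_i a_i(x;\xi)\langle\zeta,u_{i,0}\rangle,
$$

where $a_i=\gamma_{i-1}[1+\chi_i(\beta/p-1)]$. For a large absolute constant $C_0\ge1$ and $y\in\mathbb R$, the instance is

$$
f(x,y;\xi)=\frac{H(\sqrt Nx)}{C_0N}-y,\qquad g(x,y;\xi)=\frac{y^2}2-y\,\frac{G(\sqrt Nx;\xi)}{C_0N}. \tag{3}
$$

Thus $F(x)=\Phi(\sqrt Nx)/(C_0N)$, where $\Phi=H-\mathbb EG$.

**The matching algorithm.** Let $z=(x,y,v)$, and let $\Pi$ project onto the ball of radius $L/\mu$, with $L,\mu$ as in Assumption 1 below. With all derivatives taken at $(x,y;\xi)$, put

$$
\Psi(z;\xi)=\Big(x-\eta[\nabla_xf-\nabla^2_{xy}g\,\Pi v],\ \ y-\tfrac1L\nabla_yg,\ \ \Pi v-\tfrac1L[\nabla^2_{yy}g\,\Pi v-\nabla_yf]\Big).
$$

One participant is the root. It sends points and collects sums along a shortest-path tree. In each step, $\hat\Psi$ is the average of $\Psi(\cdot;\xi)$ over that step's fresh samples, which are split equally among the participants involved.

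> **Algorithm 1.** Input: $q=2^\ell$, a multiple $J\ge q^2$ of $q$, a step size $\eta$ and an integer $C_2$. Set $z_0=0$ and $\alpha=q/\sqrt J$. For $j=0,\dots,J-1$:
>
> **Common step, if $q$ divides $j$.** All participants together draw at least $b=C_2q\sqrt J$ samples. The root sets $z_1=\hat\Psi(z_0)$ if $j=0$, and otherwise
> $$z_{j+1}=\hat\Psi(z_j)+(1-\alpha)\big(z_{j-q+1}-\hat\Psi(z_{j-q})\big).$$
>
> **Scout step, otherwise.** Let $2^l$ be the largest power of two dividing $j$, and call $l$ the level. The $K_l=\min\{K,2^l(\ell-l)\}$ participants nearest the root draw at least $b_l=C_24^l(\ell-l)^2$ samples. The root sets
> $$z_{j+1}=z_{j-2^l+1}+\hat\Psi(z_j)-\hat\Psi(z_{j-2^l}).$$
>
> **Output.** The root broadcasts $z_j$ for a uniformly random $j<J$, and everyone adopts it simultaneously.

To evaluate samples at two points, a participant alternates its iterate between their $x$-components. In a common step all participants do this in unison, once the broadcast has finished. A participant that is not sampling rests at the point $z_j$ of the latest common step.

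## 5 Convergence Analysis

We use the assumptions behind VRDBO, with smoothness in the mean-square form that its analysis requires.

**Assumption 1 (the class $\mathcal P(L,\mu)$).** Each $\mathcal O\in\{\nabla_xf,\nabla_yf,\nabla_yg,\nabla^2_{xy}g,\nabla^2_{yy}g\}$ is sampled without bias, has variance at most $L^2$, and satisfies

$$
\mathbb E\|\mathcal O(x,y;\xi)-\mathcal O(x',y';\xi)\|^2\le L^2\|(x,y)-(x',y')\|^2.
$$

The samples of $\nabla_yf$ and $\nabla^2_{xy}g$ have second moments at most $L^2$, and $\mu I\preceq\nabla^2_{yy}g(x,y;\xi)\preceq LI$. Finally, $F(0)-\inf F\le L$ and $\|y^*(0)\|\le L$.

The lower bounds use only $\mathcal P(2,1)$. In the corollaries, $L\ge2$ and $\mu\le1$ are fixed and $\epsilon\le c$.

### 5.1 Lower Bound

**Theorem 1.** *Let $q$ be an integer with $C\log(2BKT)\le q\le c/\sqrt\epsilon$. Every algorithm that is $\epsilon$-accurate on $\mathcal P(2,1)$ satisfies*

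$$
T\ge\frac c{q\epsilon},\qquad BKT\ge\frac{cq}\epsilon .
$$

*If also $T\le cR/(q\epsilon)$, then on some instance, with probability at least $1/2$,*

$$
\mathcal E\ge\frac{cq^3}B\qquad\text{and}\qquad\max_{t,k}\|x_t^{(k)}-\bar x_t\|^2\ge q^2\epsilon .
$$

### 5.2 Convergence Rate of Algorithm 1

**Theorem 2.** *Let $q\le\epsilon^{-1/2}$ be a power of two. Under Assumption 1, for suitable constants $\eta,C_2$ and $J=\Theta(1/\epsilon)$, Algorithm 1 with $B=1$ stops after*

$$
T=O\Big(\frac1{K\epsilon^{3/2}}+\frac D{q\epsilon}+\frac{\log^2q}\epsilon\Big)
$$

*rounds and has $\mathbb E\mathcal E=O(q^3)$. Its common output satisfies $\mathbb E[\|\nabla F(x)\|^2+\|y-y^*(x)\|^2]\le\epsilon$.*

### 5.3 Optimal Rates

**Corollary 1.** *If $\delta\ge\epsilon$ and $KD\delta\epsilon\le1$, then*

$$
T^*(\epsilon,\delta)\ge c\Big[\frac1{K\epsilon^{3/2}}+\Big(\frac{R^3}{K\delta\epsilon^3}\Big)^{1/4}+\frac1{\epsilon\log(1/\epsilon)}\Big],
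$$

$$
T^*(\epsilon,\delta)\le C\Big[\frac1{K\epsilon^{3/2}}+\Big(\frac{D^3}{K\delta\epsilon^3}\Big)^{1/4}+\frac{\log^2(K\delta/\epsilon)}\epsilon\Big].
$$

**Corollary 2.** *For $K\le1/\epsilon$,*

$$
T^*(\epsilon,\epsilon)=\begin{cases}\Theta\big(K^{-1}\epsilon^{-3/2}+K^{1/2}\epsilon^{-1}\big)&\text{on the ring},\\[2pt]\Theta\big(K^{-1}\epsilon^{-3/2}+K^{1/8}\epsilon^{-1}\big)&\text{on the }\sqrt K\times\sqrt K\text{ torus}.\end{cases}
$$

Algorithm 1 lets a few participants stray, and its stationarity guarantee concerns its output. Both features are needed. In the next result, criterion (ii) averages from round zero, as Gao et al. do.

**Corollary 3.** *Let $K\le1/\epsilon$ and $B=1$. Suppose that, throughout the class, an algorithm satisfies one of the following:*

*(i) it is $\epsilon$-accurate and $\mathbb E\max_{t,k}\|x_t^{(k)}-\bar x_t\|^2\le\epsilon$;*

*(ii) $\frac1{T+1}\mathbb E\big[\sum_{t=0}^T\|\nabla F(\bar x_t)\|^2+\mathcal E/K\big]\le\epsilon$.*

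*Then $T\ge cR/(\epsilon\log(1/\epsilon))$. Both criteria can be met in $O(1/(K\epsilon^{3/2})+D/\epsilon)$ rounds.*

**Discussion.** On a ring, the factor $(1-\lambda)^{-2}$ of VRDBO can be replaced by an additive term $(1-\lambda)^{-1/4}/\epsilon$, and by nothing smaller. Under the stricter criteria of Corollary 3, the exponent is $1/2$ up to a logarithm, as it is for heterogeneous data. On tori of fixed dimension at least three, $D^3=O(K)$, so the network term for $\delta=\epsilon$ is only $O(1/\epsilon)$.

**Remark 1.** The lower bounds also hold for single-level optimization, by applying the same proof to $H-G(\cdot;\xi)$. The dimension of the instance is finite but extremely large. The results therefore limit dimension-free guarantees, such as those of Gao et al.

## 6 Conclusions

With identically distributed data, consensus still has a polynomial cost in rounds, and we determined it up to constants on rings and two-dimensional tori. We did not settle graphs with $R\ll D$, parameters outside the range of Corollary 1, or the dependence on the dimension and condition number.

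# Supplementary Materials

## A Proof

### A.1 Proof Sketch

At a stationary point, the top block of every tower has norm greater than $q$. For $R$ rounds after a tower is first revealed, each participant can use only the directions generated by nearby samples. For distant participants these directions differ slightly at the base. Every level squares the cosine between them, so they are well separated at the top.

Revealing the next tower takes about $q^2$ samples evaluated far out in the top block. An algorithm must therefore either wait $R$ rounds or pay a squared disagreement of order $q^2\epsilon$ for each of these samples. There are about $1/(q\epsilon)$ towers, so it spends either $R/(q\epsilon)$ rounds or total disagreement $q^3$.

### A.2 Proof of Theorem 1

We multiply iterates by $\sqrt N$, so that they are arguments of $H$, $G$ and $\Phi$, and undo this scaling at the end. Second derivatives of functions with Lipschitz gradients are understood almost everywhere.

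#### A.2.1 Characterization of a Tower

**Lemma 1.** *We have $|h|\le Cq$, each block $\nabla_jh$ has norm at most $C$, and $\nabla h$ is $C$-Lipschitz. For every $S$, $\nabla h(\mathcal T(S))\subseteq\mathcal T(S)$. If $\|u_0\|\le1$, then $\|\nabla_0h\|\le4$. If $j\ge1$, $\|u_{j-1}\|\ge1$ and $\|u_j\|\le r_j$, then*

$$
\|\nabla_jh\|\ge\tfrac12+500\min\{1,\|u_j\|\}. \tag{4}
$$

*Proof.* The map $w\mapsto w^+$ is the projection onto a convex cone. It is $1$-Lipschitz and is the gradient of $\frac12\|w^+\|^2$. Writing $\pi'$ for the symmetric Jacobian of $\pi$, we get

$$
-\nabla_jh=o_j+\pi'(u_j)\big[\pi(u_{j-1})\pi(u_{j-1})^\top+2\pi(u_{j+1})\pi(u_j)\big],\qquad o_j=\sum_\pm\omega_j'(\|u_j^\pm\|)\frac{u_j^\pm}{\|u_j^\pm\|}.
$$

Here $o_0=0$, terms with out-of-range indices or $u_j^\pm=0$ are omitted, and $\pi(u_{j+1})$ acts as a matrix on $V_j$.

Each term is bounded and Lipschitz with absolute constants, and involves only neighboring blocks. Together with $0\le\omega_j\le1000r_j$, this gives the first three claims. If $u\in\mathcal T(S)$, then $o_j$ and the bracket lie in $S_j$. The map $\pi'(u_j)$ preserves every subspace containing $u_j$, so $\nabla_jh\in S_j$. The bound for $j=0$ is immediate.

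For (4), let $t=\|u_j\|\le r_j$. The matrix $o_j$ is positive semidefinite, and $\|o_j\|\ge1000\min\{1,t\}$ because $u_j^+\perp u_j^-$. If $t\le1$, then $\pi'(u_j)=I$. Positive semidefinite matrices have nonnegative inner products, so

$$
\|\nabla_jh\|\ge\sqrt{1+10^6t^2}-4t\ge\frac{1+1000t}{\sqrt2}-4t\ge\tfrac12+500t.
$$

If $t>1$, then $j=q$ and $\|\nabla_jh\|\ge1000-4$. ∎

**Lemma 2.** *Let $S,S'$ be spanned by disjoint sets of at most $n$ vectors $\zeta_\iota$, where $2^q\ge26n$. If $w,w'\in V_q$ are within distance $1$ of $S_q,S_q'$ respectively, and $\|w\|\ge q/2$, then $\|w-w'\|\ge q/4$.*

*Proof.* For $v=\sum t_\iota\zeta_\iota\in S$,

$$
\langle v,e_0\rangle^2\le25n\sum t_\iota^2,\qquad\|v\|^2=\langle v,e_0\rangle^2+\sum t_\iota^2.
$$

Hence $\langle v,e_0\rangle^2\le(1-\frac1{26n})\|v\|^2$, and likewise for $v'\in S'$. Disjointness gives $\langle v,v'\rangle=\langle v,e_0\rangle\langle v',e_0\rangle$. If $P_j,P_j'$ project onto $S_j,S_j'$, this shows $\|P_0'P_0\|\le1-\frac1{26n}$.

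For $v\in S_{j+1}$ and $v'\in S'_{j+1}$ we have $\langle v,v'\rangle=\langle P_j'P_jvP_jP_j',v'\rangle$. Thus $\|P'_{j+1}P_{j+1}\|\le\|P_j'P_j\|^2$, and so $\|P_q'P_q\|\le e^{-1}<\frac12$. Consequently

$$
\|w-w'\|\ge\tfrac{\sqrt3}2(q/2-1)-2\ge q/4.\qquad∎
$$

#### A.2.2 Characterization of $F$

**Lemma 3.** *For every choice of the isometries, instance (3) belongs to $\mathcal P(2,1)$.*

*Proof.* Each $u_{i,j}$ has norm at most $6q$, is $1$-Lipschitz, and has second derivative $O(1/q)$. By Lemma 1, $\nabla H$ is $C$-Lipschitz.

The functions $n_i$ and $\gamma_i$ have first derivatives $O(1/q)$ and second derivatives $O(1/q^2)$. So does $\chi_i$. To see this, put $\Sigma=\sum_{l\ge i}\psi(6n_l)^2$, and note that $\chi_i$ is locally constant unless $\Sigma\le1$. The summands use distinct blocks, so $\|\nabla\Sigma\|^2\le C\Sigma/q^2$ and $\|\nabla^2\Sigma\|\le C/q^2$.

Write $G=G_1+(\beta/p-1)G_2$, where

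$$
G_1=\sum_i\gamma_{i-1}\langle\zeta,u_{i,0}\rangle,\qquad G_2=\sum_i\gamma_{i-1}\chi_i\langle\zeta,u_{i,0}\rangle.
$$

Every summand has value $O(q)$, gradient $O(1)$ and second derivative $O(1/q)$. The summands of $G_1$ use disjoint blocks. Those of $G_2$ have disjoint closed supports: on the support of $\gamma_{i-1}$, with $i\ge2$, we have $\psi(6n_{i-1})=1$, so $\chi_l$ vanishes nearby for all $l<i$.

Since $1/p\le\min\{M^2,N,q^2\}$, it follows that

$$
\mathbb EG^2\le C(N^2+q^2/p)\le CN^2,\qquad\mathbb E\|\nabla G\|^2\le C(M+1/p)\le CN,
$$

$$
\mathbb E\|\nabla G(x;\xi)-\nabla G(x';\xi)\|^2\le\frac C{pq^2}\|x-x'\|^2\le C\|x-x'\|^2.
$$

Also $\Phi(0)-\inf\Phi\le CN$. In (3) we have $\nabla_yf=-1$, $\nabla^2_{yy}g=1$ and $y^*(0)=0$. After scaling, the bounds above give the remaining conditions when $C_0$ is large. ∎

**Lemma 4.** *If $\|\nabla\Phi(x)\|<1/4$, then $\|u_{i,q}(x)\|>q$ for every $i$.*

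*Proof.* Let $\theta=\mathbb E\zeta$, so that $5\le\|\theta\|\le6$. Write

$$
\Phi(x)=\varphi(u(x))+\sum_{i,j}(\|x_{i,j}\|-2q)_+^2,\qquad\varphi=\sum_i\big[\tilde h(u_i)-\gamma_{i-1}\langle\theta,u_{i,0}\rangle\big].
$$

Each block of $\nabla\varphi(u(x))$ has an absolute bound. Since $q\ge q_0$, the hypothesis forces $\|x_{i,j}\|<3q$ for all blocks. Hence $u_{i,j}=U_{i,j}^\top x_{i,j}$ and

$$
\nabla_{i,j}\Phi=U_{i,j}(\nabla_{i,j}\varphi+\kappa u_{i,j})+\kappa x_{i,j}^\perp.
$$

Here $x_{i,j}^\perp$ is the component orthogonal to the range of $U_{i,j}$, and $\kappa\ge0$ vanishes unless $\|x_{i,j}\|>2q$. If $\|u_{i,j}\|\le q$, then $\kappa\|u_{i,j}\|\le\kappa\|x_{i,j}^\perp\|$, and therefore

$$
\|\nabla_{i,j}\varphi\|\le\sqrt2\,\|\nabla_{i,j}\Phi\|<0.4. \tag{5}
$$

Suppose some block has $\|u_{i,j}\|\le r_j$, and take the lexicographically first one.

If $j=0$, then $\gamma_{i-1}=1$ and $\|\nabla_{i,0}\varphi\|\ge5-4-0.1$, contradicting (5).

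If $j\ge1$, then (4) applies. The gate $\gamma_i$ contributes only if $j=q$ and $\|u_{i,q}\|\ge q/2$. Its contribution is then at most $6(2q+0.1)q^{-2}\cdot36q<500$. Thus $\|\nabla_{i,j}\varphi\|\ge0.5-0.1$, again contradicting (5). ∎

#### A.2.3 Characterization of the Iterates

Let $S^k$ be the span of all vectors $\zeta$ drawn during the run by participants within distance $R$ of $k$. An evaluation of $\xi$ at $x$ *reveals* tower $i$ if $a_i(\cdot;\xi)$ does not vanish identically near $x$. Let $s_i$ be the first round with such an evaluation, or $\infty$ if there is none.

**Lemma 5.** *If $m$ and then $d$ are large enough, the following holds with probability at least $0.98$. All sampled vectors $\zeta$ are distinct, and for all $i$, $k$ and $t\le T$:*

*(a) if $t\le s_i$, then $\|u_i(x_t^{(k)})\|<\tau$ and $\|u_i(\bar x_t)\|<\tau$;*

*(b) if $t\le s_i+R$, then $\operatorname{dist}(u_i(x_t^{(k)}),\mathcal T(S^k))<\tau$.*

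*Proof.* Taking $m\ge100(BKT)^2$ gives distinctness with probability at least $0.99$. Condition on all samples and the seed, which are independent of the isometries.

Fix $i$ and $S\in\{\{0\},S^1,\dots,S^K\}$, and let $P$ project onto $\mathcal T(S)$. Consider an auxiliary run of the algorithm in which $u_i$ is replaced by $Pu_i$ throughout $H$ and $G$. This run depends on $U_{i,j}$ only through its restriction to $S_j$.

Given these restrictions and the other towers, $U_{i,j}$ restricted to $S_j^\perp$ is a uniformly random isometry into $(U_{i,j}S_j)^\perp$. Hence every auxiliary iterate or network average $x$ satisfies

$$
\mathbb E\|(I-P)u_i(x)\|^2\le\frac{36q^2\dim V}{d-\dim V}.
$$

Over all auxiliary runs there are at most $M(K+1)^2(T+1)$ such points, and $\tau$ does not depend on $d$. For large $d$, with probability at least $0.99$, all of them satisfy $\|(I-P)u_i(x)\|<\tau$. Assume this event.

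By (2), the real and auxiliary versions of $H$, and of every $a_l$, agree near each auxiliary iterate. The two versions of $G(\cdot;\xi)$ differ there by

$$
a_i\,\langle\zeta,\,u_{i,0}-(Pu_i)_0\rangle.
$$

This vanishes near the point if $\zeta\in S$, or if the evaluation does not reveal tower $i$.

By induction on rounds, all participants have the same state in the two runs up to the start of round $s_i$. Taking $S=\{0\}$ proves (a).

Now take $S=S^k$. Every sample drawn within distance $R$ of $k$ has $\zeta\in S$. By induction on $t'\le R$, the states at the start of round $s_i+t'$ agree for all participants within distance $R-t'$ of $k$. This proves (b). ∎

#### A.2.4 Proof of Theorem 1

Take $M=\lfloor1/(64C_0^2\epsilon q)\rfloor$. The conditions on $q$ ensure that $M\ge q\ge q_0$, $p=q^{-2}$ and $2^q\ge26BKT$. Moreover, $\|\nabla F\|^2<4\epsilon$ implies $\|\nabla\Phi\|<1/4$ at the corresponding point. By Markov's inequality, some $\bar x_t$ has this property with probability at least $3/4$.

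For $i<M$, call a pair $(k,t)$ *$i$-advanced* if $\|u_{i,q}(x_t^{(k)})\|\ge q/2$. A sample drawn by $k$ in round $t$ is an *$i$-trial* if $(k,t)$ or $(k,t-1)$ is $i$-advanced. Order the trials by round, and in a fixed order within each round. Call $i$ *lucky* if one of its first $\lfloor q^2/100\rfloor$ trials has $\beta=1$.

Whether a sample is among these trials is determined before it is drawn. So each $i$ is lucky with probability at most $0.01$. By Markov's inequality, at most $M/4$ indices are lucky with probability at least $0.96$.

These two events and that of Lemma 5 hold together with probability greater than $1/2$. We work on their intersection.

*Order of revelation.* Lemmas 4 and 5(a) give $s_M<T$. An evaluation revealing tower $i+1$ takes place in the support of $\gamma_i$, so its sample is an $i$-trial. By Lemma 5(a), every $i$-advanced pair has $t>s_i$. Hence

$$
0\le s_1<s_2<\dots<s_M<T,
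$$

which proves $T\ge M\ge c/(q\epsilon)$.

*Number of trials.* In round $s_{i+1}$, Lemma 5(a) applies to all towers $l\ge i+1$. Thus $\chi_{i+1}=1$ and $a_{i+1}=\gamma_i\beta/p$ near every evaluated point. The revealing sample must therefore have $\beta=1$.

It follows that each unlucky $i<M$ has at least $q^2/100$ trials in the rounds $(s_i,s_{i+1}]$. These intervals are disjoint, and at least $M/2$ indices are unlucky. So $BKT\ge Mq^2/200\ge cq/\epsilon$.

*Consensus error.* Suppose $T\le MR/4$, which follows from $T\le cR/(q\epsilon)$. At most $M/4$ indices have $s_{i+1}>s_i+R$. So at least $M/4$ unlucky indices have $s_{i+1}\le s_i+R$. Fix one of them.

An advanced pair accounts for at most $2B$ trials. Hence there are at least $q^2/(200B)$ $i$-advanced pairs $(k,t)$ with $t\le s_i+R$. For each such pair, at least $K/2$ participants $k'$ are farther than $2R$ from $k$. The spaces $S^k$ and $S^{k'}$ are then generated by disjoint sets. Lemmas 5(b) and 2, and the fact that $u_{i,q}$ is $1$-Lipschitz, give

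$$
\|(x_t^{(k)}-x_t^{(k')})_{i,q}\|\ge q/4. \tag{6}
$$

Now use the identity

$$
\sum_k\|x_t^{(k)}-\bar x_t\|^2=\frac1{2K}\sum_{k,k'}\|x_t^{(k)}-x_t^{(k')}\|^2.
$$

Each of these advanced pairs contributes at least $q^2/64$, and different indices $i$ use different blocks. Undoing the scaling yields

$$
\mathcal E\ge\frac1N\cdot\frac M4\cdot\frac{q^2}{200B}\cdot\frac{q^2}{64}=\frac{q^3}{51200B}.
$$

By (6), some iterate is also at squared distance at least $q^2/(64N)\ge q^2\epsilon$ from the average. Finally, some fixed choice of the isometries gives these two conclusions with probability at least $1/2$. ∎

### A.3 Proof of Theorem 2

Let $\Psi(z)=\mathbb E\Psi(z;\xi)$, and put

$$
\Delta_j=z_{j+1}-\Psi(z_j),\qquad\mathcal G_j=\|\nabla F(x_j)\|^2+\|y_j-y^*(x_j)\|^2.
$$

For $\eta\le1$, Assumption 1 and $\|\Pi v\|\le L/\mu$ give a constant $\Lambda$ such that

$$
\mathbb E\|\Psi(z;\xi)-\Psi(z)\|^2\le\Lambda^2,\qquad\mathbb E\|\Psi(z;\xi)-\Psi(z';\xi)\|^2\le\Lambda^2\|z-z'\|^2. \tag{7}
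$$

In particular, all $z_j$ have finite second moments.

#### A.3.1 Characterization of the Iteration

**Lemma 6.** *For a small enough constant $\eta$, there is a constant $C_1$ such that*

$$
\sum_{j<J}\big(\mathcal G_j+\|z_{j+1}-z_j\|^2\big)\le C_1\Big(1+\sum_{j<J}\|\Delta_j\|^2\Big).
$$

*Proof.* Let $v^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$. Then $\|v^*\|\le L/\mu$, and $\nabla F=\nabla_xf-\nabla^2_{xy}g\,v^*$ at that point. Strong convexity makes $y^*$ $(L/\mu)$-Lipschitz. Products of bounded Lipschitz maps are Lipschitz, so $v^*$ and $\nabla F$ are $C$-Lipschitz (compare Ghadimi and Wang, 2018, Lemma 2.2).

With $\kappa=\mu/(2L)$, the last two components of $\Psi$ satisfy

$$
\|\Psi_y-y^*\|\le(1-2\kappa)\|y-y^*\|,\qquad\|\Psi_v-v^*\|\le(1-2\kappa)\|v-v^*\|+C'\|y-y^*\|
$$

for some $C'\ge1$. Put $\varrho=\|v-v^*(x)\|+(C'/\kappa)\|y-y^*(x)\|$. With $x$ fixed, these two updates contract $\varrho$ by the factor $1-\kappa$. The direction used to update $x$ differs from $\nabla F(x)$ by at most $C\varrho$.

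Write $A=\sum_{j<J}\|\nabla F(x_j)\|^2$ and $W=\sum_{j<J}\|\Delta_j\|^2$. For small $\eta$, the descent inequality for $F$ and the Lipschitz continuity of $y^*,v^*$ give

$$
A\le\frac{2L}\eta+C\sum_{j<J}\varrho_j^2+\frac{2W}{\eta^2},\qquad\varrho_{j+1}\le\Big(1-\frac\kappa2\Big)\varrho_j+C\eta\|\nabla F(x_j)\|+C\|\Delta_j\|,
$$

where $C$ does not depend on $\eta$. Since $\varrho_0\le C$, the second inequality implies $\sum_{j<J}\varrho_j^2\le C(1+\eta^2A+W)$.

Substitute this into the first inequality, and fix $\eta$ small enough to absorb the term $\eta^2A$. Then $A+\sum_{j<J}\varrho_j^2\le C(1+W)$. The lemma follows because

$$
\|z_{j+1}-z_j\|\le C(\|\nabla F(x_j)\|+\varrho_j)+\|\Delta_j\|.\qquad∎
$$

#### A.3.2 Characterization of the Estimators

**Lemma 7.** *With $Y=\sum_{j<J}\mathbb E\|z_{j+1}-z_j\|^2$, we have $\sum_{j<J}\mathbb E\|\Delta_j\|^2\le4\Lambda^2(1+Y)/C_2$.*

*Proof.* At a common step $j>0$, the error $\Delta_j$ equals $(1-\alpha)\Delta_{j-q}$ plus a conditionally centered term. By (7),

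$$
\mathbb E\|\Delta_j\|^2\le(1-\alpha)\mathbb E\|\Delta_{j-q}\|^2+\frac{2\Lambda^2}b\big(\mathbb E\|z_j-z_{j-q}\|^2+\alpha^2\big).
$$

Also $\mathbb E\|\Delta_0\|^2\le\Lambda^2/b$. By Cauchy–Schwarz, the squared displacements on the right sum to at most $qY$. Using $\alpha b=C_2q^2$ and $\alpha^2J=q^2$, we obtain

$$
q\sum_{q\mid j}\mathbb E\|\Delta_j\|^2\le\frac{q\Lambda^2}{\alpha b}(1+2qY+2q)\le\frac{\Lambda^2}{C_2}(3+2Y). \tag{8}
$$

At a scout step of level $l$, the error $\Delta_j$ equals $\Delta_{j-2^l}$ plus a conditionally centered term. That term has second moment at most

$$
\frac{2^l\Lambda^2}{b_l}\sum_{i=j-2^l}^{j-1}\mathbb E\|z_{i+1}-z_i\|^2.
$$

Unroll these recursions back to the latest common step. Each common error appears $q$ times. The term introduced at a level-$l$ step $j$ appears exactly in $\Delta_j,\dots,\Delta_{j+2^l-1}$. For fixed $l$, the intervals $[j-2^l,j)$ are disjoint. The scout steps therefore contribute at most

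$$
\sum_{l<\ell}\frac{4^l\Lambda^2Y}{b_l}\le\frac{2\Lambda^2Y}{C_2}.
$$

Adding (8) proves the lemma. ∎

#### A.3.3 Proof of Theorem 2

*Accuracy.* Take $C_2\ge8C_1\Lambda^2$. Lemmas 6 and 7 give

$$
\sum_{j<J}\mathbb E\mathcal G_j+Y\le2C_1+1. \tag{9}
$$

Let $J$ be the least multiple of $q$ that is at least $(2C_1+1)/\epsilon$. Then $J\ge q^2$, and the output has the required accuracy.

*Rounds.* There are $J/q$ common steps, each taking $O(D+b/K)$ rounds. The $K_l$ scouts lie within distance $K_l$ of the root. So each of the $J/2^{l+1}$ steps of level $l$ takes

$$
O(K_l+b_l/K_l)=O\big(2^l(\ell-l)+4^l(\ell-l)^2/K\big)
$$

rounds. The total is $O(JD/q+J^{3/2}/K+J\ell^2+Jq/K)$. This is the stated bound because $q\le\sqrt J$.

*Consensus.* Participants disagree only while scouts are sampling. A level-$l$ step keeps each scout away from the resting point for at most $\lceil b_l/K_l\rceil+1$ rounds. This is at most $3b_l$ participant-rounds in all. Between consecutive common steps, the number of such participant-rounds is at most

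$$
\sum_{l<\ell}\frac{3b_lq}{2^{l+1}}=O(q^2).
$$

After the common step $j_0$, each scout is within squared distance $q\sum_{j=j_0}^{j_0+q-1}\|z_{j+1}-z_j\|^2$ of the resting point. The average minimizes the sum of squared distances, so $\mathbb E\mathcal E=O(q^3Y)=O(q^3)$. ∎

### A.4 Proof of the Corollaries

**Corollary 1.** For the upper bound, put $q_*=(KD\delta/\epsilon)^{1/4}\in[1,\epsilon^{-1/2}]$. Apply Theorem 2 with the largest power of two $q\le q_*$. Add idle rounds if necessary so that $T\ge CD/(q_*\epsilon)$. Then $KT\delta\ge Cq_*^3\ge\mathbb E\mathcal E$.

For the lower bound, note that $KD\le\epsilon^{-2}$. We may assume $T\le\epsilon^{-3}$, since otherwise the claim holds. Theorem 1 then allows every integer $q\in[C\log(1/\epsilon),c\epsilon^{-1/2}]$. The largest and smallest choices give the first and third terms.

For the second term, assume $R\ge1$ and now put $q_*=(KR\delta/\epsilon)^{1/4}$. The term equals

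$$
\frac R{q_*\epsilon}=\frac{q_*^3}{K\delta}.
$$

If $q_*\le\epsilon^{-1/6}$, it is at most the first term. Otherwise take $q=\lfloor cq_*\rfloor$. Theorem 1 gives either $T>cR/(q\epsilon)$ or $KT\delta\ge cq^3$, and each inequality proves the claim. ∎

**Corollary 2.** On the ring, $R+1\asymp D\asymp K$. On the torus, $R+1\asymp D\asymp\sqrt K$. Apply Corollary 1 with $\delta=\epsilon$, and use $\log^2K=O(K^{1/8})$. If $R=0$, then $K$ is bounded and the first term dominates. ∎

**Corollary 3.** Again assume $T\le\epsilon^{-3}$, and take $q=\lceil C\log(1/\epsilon)\rceil$. Case (i) follows from the last conclusion of Theorem 1.

For (ii), use instance (3) with $M=1$, so that $N=q$ and $s_1=0$. Work on the event of Lemma 5, and let $t\le\min\{R,T\}$. By Lemma 4, either $\|\nabla F(\bar x_t)\|^2\ge c/q$ or, in the coordinates of A.2, $\|u_{1,q}(\bar x_t)\|>q$.

In the latter case, at least $K/2$ participants are at distance at least $q/8$ from $\bar x_t$. Indeed, if some $k$ is closer than that, then $(k,t)$ is $1$-advanced, and (6) holds for all $k'$ farther than $2R$ from $k$.

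After rescaling, each of these rounds contributes at least $c/q$ to the expectation in (ii). Thus

$$
(T+1)\epsilon\ge c\,(\min\{R,T\}+1)/q.
$$

For small $\epsilon$ this forces $T>R$, and then $T\ge cR/(q\epsilon)$.

For the upper bound, run Algorithm 1 with $q=1$, so that $\mathcal E=0$. Give all steps the same duration and omit the final broadcast. During step $j$ the common iterate is $x_j$ or $x_{j-1}$. Hence (9) bounds the time average of $\mathbb E\|\nabla F\|^2$ by $O(1/J)$, and $J=\Theta(1/\epsilon)$ meets both criteria. ∎

### A.5 Additional Lemma

**Lemma 8.** *Let $h$ have an $L$-Lipschitz gradient on a finite-dimensional Euclidean space. Let $\mathcal S$ be a finite family of subspaces with $\nabla h(S)\subseteq S$ for all $S\in\mathcal S$. For every $\sigma>0$ there are a function $\tilde h$ and a number $\tau>0$ such that:*

- *$|\tilde h-h|\le\sigma$ and $\|\nabla\tilde h-\nabla h\|\le\sigma$;*
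- *$\nabla\tilde h$ is $(L+\sigma)$-Lipschitz;*
- *$\tilde h(u)=\tilde h(P_Su)$ whenever $S\in\mathcal S$ and $\operatorname{dist}(u,S)<\tau$, where $P_S$ is the orthogonal projection.*

*Proof.* Call the last property *flatness at $S$*. Intersections of invariant subspaces are invariant, so we may close $\mathcal S$ under intersections. We treat its members in order of nondecreasing dimension. It suffices to make the current function, still called $h$, flat at the next member $S$. The modification must have arbitrarily small losses and preserve all invariances and all earlier flatness, possibly with a smaller $\tau$.

Let $P=P_S$, $r(u)=\|u-Pu\|$ and $w=h\circ P-h$. Invariance gives $\nabla(h\circ P)(u)=\nabla h(Pu)\in S$. Hence

$$
\|\nabla w\|\le Lr,\qquad|w|\le Lr^2/2.
$$

For small $a,\kappa>0$, put $\vartheta(r)=\psi(\kappa\log(a/r))$ and $\vartheta(0)=1$. Then $\vartheta=1$ near $0$, $\vartheta=0$ on $[a,\infty)$, and $r|\vartheta'|+r^2|\vartheta''|\le C\kappa$. Define

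$$
h_1=h+\vartheta(r)\,w.
$$

This function equals $h\circ P$ on a uniform neighborhood of $S$, so it is flat at $S$. Its values and gradients differ from those of $h$ by $O(La^2)$ and $O(La)$.

Its gradient is locally Lipschitz. Almost everywhere, its Hessian is $(1-\vartheta)\nabla^2h+\vartheta\nabla^2(h\circ P)$ plus terms of norm at most

$$
C\kappa\big(\|\nabla w\|/r+|w|/r^2\big)\le C\kappa L.
$$

So $\nabla h_1$ is $L(1+C\kappa)$-Lipschitz.

It remains to check the other members $S'\in\mathcal S$. Suppose $S'\supseteq S$ and $u\in S'$. Then $\nabla h_1(u)$ is a linear combination of $\nabla h(u)$, $\nabla h(Pu)$ and $u-Pu$. All three lie in $S'$, so $S'$ stays invariant.

Suppose instead that $S'\not\supseteq S$, which includes all earlier members. Then $Z=S\cap S'$ has smaller dimension than $S$, so $h$ is already flat at $Z$. If $\operatorname{dist}(u,Z)<\tau$, then also $\operatorname{dist}(Pu,Z)<\tau$, and $P_ZPu=P_Zu$. Thus $w(u)=0$.

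By equivalence of norms on $Z^\perp$,

$$
\operatorname{dist}(u,Z)\le C_{S,S'}\big(\operatorname{dist}(u,S)+\operatorname{dist}(u,S')\big).
$$

Choose $a<\tau/(2C_{S,S'})$ for all these finitely many $S'$. At any point within distance $a$ of $S'$, either $r\ge a$ or $w=0$. So $h_1=h$ on this neighborhood, which preserves both invariance and flatness at $S'$. ∎
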